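# WITH WEAK INSTRUMENTS, THE KOLMOGOROV–SMIRNOV TEST FOR DISTRIBUTIONAL TREATMENT EFFECTS IS ASYMPTOTICALLY INADMISSIBLE

Claude

*Autonomous unpublished manuscript*

The standard test of no distributional treatment effect for compliers compares the two instrument arms by the Kolmogorov–Smirnov (KS) statistic and ignores who was treated. Simulations have suggested that the structure of the instrumental variable model can add power when the instrument is weak. We determine when this is possible without a loss of power elsewhere, for a binary instrument, a binary treatment and a continuous outcome. We construct a test that has the correct asymptotic level and, uniformly over the model, is asymptotically no less powerful than the KS test. It is strictly more powerful along every weak-instrument sequence of alternatives with two-sided noncompliance that satisfies an overlap condition. Along suitable sequences, power can be raised from nearly the level to nearly one. No test that ignores the treatment data can achieve such gains. More generally, the test based on a weighted $L_p$ norm, $1\le p\le\infty$, can be improved in this sense if and only if $p\neq2$. In particular, the Anderson–Darling and Cramér–von Mises tests cannot.

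*MSC subject classifications:* Primary 62G10, 62C15; secondary 62G20.

*Keywords and phrases:* Admissibility, causal inference, compliers, intention to treat, weak instruments.

## 1. Introduction

A randomized encouragement to take a treatment is an instrumental variable (IV). Under the assumptions of Angrist, Imbens and Rubin (1996), it identifies the outcome distributions of the compliers with and without treatment (Imbens and Rubin, 1997). Abadie (2002) observed that these two distributions agree exactly when the outcome has the same law in both instrument arms, and proposed the two-sample KS test. This is an *intention-to-treat* (ITT) test: it makes no use of the treatment received.

Whether the treatment data can supply more power is an old question. Rubin (1998) and Forastiere, Mealli and Miratrix (2018) approached it by imputing compliance classes. Lee, Bhattacharya, Qin and Small (2016) built a binomial likelihood ratio test (BLRT) from the mixture structure of the IV model. In their simulations it beat both the KS and the Anderson–Darling (AD) tests, especially with a weak instrument. Their theory keeps the proportion of compliers fixed and reduces the BLRT to a statistic of AD type, so it does not explain this advantage.

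A simulation cannot show whether power has been created or only moved from alternatives that were not examined. Classical theory points to the second explanation. In a full exponential family, a test of a simple hypothesis with a closed convex acceptance region is admissible (Birnbaum, 1955; Stein, 1956). In the Gaussian linear IV model with one instrument, the Anderson–Rubin test, which is an ITT test for the hypothesis of no effect, is uniformly most powerful unbiased (Moreira, 2009). Recent power comparisons, such as Moreira, Ridder and Sharifvaghefi (2026), also concern a coefficient in the linear model. In this paper we show that the answer for distributions is different, and that it depends on the norm used to compare the arms.

### 1.1. Summary of results

We call a sequence of tests a *uniform improvement* of a given test if it has the correct asymptotic level and its largest loss of power, over the whole IV model, tends to zero. Gains are measured along *regular weak-instrument sequences*. In these the proportion of compliers is $c/\sqrt n$, both types of noncompliers are present, and the outcome distributions overlap (Definition 2.1).

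(1) The KS test has a uniform improvement that gains power along every regular weak-instrument sequence of alternatives. So does every weighted $L_p$ test with $p\ne2$ (Theorem 3.1).

(2) For $p=2$, no uniform improvement gains power along any such sequence (Theorem 3.1). This covers the AD and Cramér–von Mises tests.

(3) For the KS test at level $\alpha$, the gain along a suitably chosen sequence can be arbitrarily close to $1-\alpha$ (Theorem 3.2).

(4) Both the treatment data and the weakness of the instrument are needed. An ITT test achieves no such gain, and no uniform improvement gains power near a fixed null law whose first stage is bounded below at every outcome value (Proposition 2.1).

The proofs use some classical ideas. The dual functions of Appendix C are the generalized Bayes statistics of Brown and Marden (1989). Result (2) uses the local curvature argument of Isaacson (1951) and Brown and Marden (1992), and result (4) uses Stein's half-space argument. Result (3) borrows from the power enhancement principle of Fan, Liao and Yao (2015). There the added rejection region has vanishing null probability, so it gains nothing against contiguous alternatives. All the gains here are against contiguous alternatives. What is new is that a noisy first stage, with no prior bound on its strength, is enough to defeat Stein's argument for every $p\neq2$.

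### 1.2. Organization

Section 2 describes the model and the existing tests. Section 3 states the main results, and Section 4 reduces the construction to a geometric condition in the plane. Section 5 concludes. Proofs are in the appendices.

## 2. Framework and review

### 2.1. Notation and assumptions

We observe i.i.d. triples $(Y_i,D_i,Z_i)$, $1\le i\le n$, consisting of an outcome, a binary treatment and a binary instrument. Let $\phi_{co},\phi_{at},\phi_{nt}$ be the proportions of compliers, always-takers and never-takers. Put $\phi_1=\mathbb P(Z=1)$ and $\sigma^2=\phi_1(1-\phi_1)$. Randomization, exclusion and monotonicity give

$$
\begin{aligned}
\mathbb P(Y\le y,D=1\mid Z=z)&=\phi_{at}F_{at}(y)+z\,\phi_{co}F^{(1)}_{co}(y),\\
\mathbb P(Y\le y,D=0\mid Z=z)&=\phi_{nt}F_{nt}(y)+(1-z)\,\phi_{co}F^{(0)}_{co}(y).
\end{aligned}\tag{2.1}
$$

Fix $0<\phi_*<1/2$. The model $\mathcal P$ consists of all laws (2.1) with four continuous distribution functions, $\phi_{co}>0$ and $\phi_1\in[\phi_*,1-\phi_*]$. The null model $\mathcal P_0$ is defined by $F^{(0)}_{co}=F^{(1)}_{co}$, or equivalently by independence of $Y$ and $Z$.

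We use the weak-instrument scaling of Staiger and Stock (1997).

**DEFINITION 2.1.** Fix $\phi_1$, the four distribution functions, $c>0$ and $\lambda\in(0,1)$. For $n>c^2$, let $P_n\in\mathcal P$ have

$$\phi_{co}=c/\sqrt n,\qquad \phi_{at}=\lambda(1-\phi_{co}),\qquad \phi_{nt}=(1-\lambda)(1-\phi_{co}).$$

Put $H=\lambda F_{at}+(1-\lambda)F_{nt}$. We call $(P_n)$ a *regular weak-instrument sequence* if:

(a) $F_{nt}$ and $F^{(1)}_{co}$ have square-integrable densities with respect to $F_{at}$, and $F_{at}$ and $F^{(0)}_{co}$ have square-integrable densities with respect to $F_{nt}$;

(b) $\log(\mathrm dF_{at}/\mathrm dF_{nt})$ is bounded on $\{y:\eta\le H(y)\le1-\eta\}$ for each $\eta>0$.

Any four normal laws with a common variance qualify, including those in the power study of Lee et al. (2016).

Write $P_\infty$ for the law obtained by setting $c=0$. By (a), $\mathrm dP_n/\mathrm dP_\infty=1+h/\sqrt n$ for a fixed $h\in L_2(P_\infty)$. The two sequences of sample laws are therefore mutually contiguous (van der Vaart, 1998, Chapters 6 and 7).

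### 2.2. Review of the existing tests

Let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish at both ends, with the supremum norm $\|\cdot\|$. Let $(Y_{(i)},D_{(i)},Z_{(i)})$ be the observations sorted by outcome, and put $\hat\sigma^2=\bar Z(1-\bar Z)$. Define $X_n\in\mathcal C$ by linear interpolation of

$$X_n(i/n)=\frac1{\hat\sigma\sqrt n}\sum_{j\le i}(Z_{(j)}-\bar Z).$$

This is the standardized difference between the empirical distribution functions of the two arms at $Y_{(i)}$. Statistics with a zero denominator are set to zero.

We consider the norms

$$T(x)=\|x\|\quad(p=\infty),\qquad T(x)=\Big(\int_0^1|x(t)|^pw(t)\,\mathrm dt\Big)^{1/p}\quad(1\le p<\infty).\tag{2.2}$$

The weight $w$ is continuous, positive and integrable on $(0,1)$. When $p=2$ we weaken integrability to $\int t(1-t)w(t)\,\mathrm dt<\infty$. The case $p=\infty$ is the KS statistic. For $p=2$, the weights $1$ and $1/(t(1-t))$ give versions of the Cramér–von Mises and AD statistics (Pettitt, 1976).

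Let $B$ be a Brownian bridge. The law of $T(B)$ is continuous. Fix $\alpha\in(0,1)$, choose $k$ with $\mathbb P(T(B)>k)=\alpha$, and set

$$\tau_n=\mathbf 1\{T(X_n)>k\}.$$

Uniformly over $\mathcal P_0$, the pair $(X_n,T(X_n))$ converges in law to $(B,T(B))$. For nonintegrable weights this uses $\mathbb EX_n(t)^2\le2t(1-t)$. Thus $\tau_n$ has asymptotic size $\alpha$.

**DEFINITION 2.2.** A sequence of tests $\psi_n$ with values in $[0,1]$ is a *uniform improvement* of $\tau_n$ if

$$\limsup_n\sup_{P\in\mathcal P_0}\mathbb E_P\psi_n\le\alpha,\qquad \liminf_n\inf_{P\in\mathcal P\setminus\mathcal P_0}\mathbb E_P(\psi_n-\tau_n)\ge0.$$

It *gains power* along $(P_n)$ if $\liminf_n\mathbb E_{P_n}(\psi_n-\tau_n)>0$.

The first two requirements involve no condition on instrument strength, smoothness or overlap.

### 2.3. Failure of improvement in the classical settings

The following result, proved in Appendix E, is the form that the Birnbaum–Stein theorem takes here.

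**PROPOSITION 2.1.** *Let $1\le p\le\infty$ and let $\psi_n$ be a uniform improvement of $\tau_n$. Then $\mathbb E_{P_n}(\psi_n-\tau_n)\to0$ in each of the following cases.*

*(a) The test $\psi_n$ depends only on the pairs $(Y_i,Z_i)$, and $(P_n)$ is a regular weak-instrument sequence.*

*(b) The sample laws under $P_n$ are contiguous to those under a fixed $P\in\mathcal P_0$ for which $P(D=1\mid Y,Z=1)-P(D=1\mid Y,Z=0)$ is bounded away from zero.*

## 3. Improving a test with the first stage

### 3.1. A stratified first-stage statistic

Divide the ranks $1,\dots,n$ into $\lfloor\sqrt n\rfloor$ consecutive blocks whose sizes differ by at most one. Let $e_i$ be $D_{(i)}$ minus the treated fraction of its block, and define

$$S_n=\frac{\sum_iZ_{(i)}e_i}{\hat\sigma\,(\sum_ie_i^2)^{1/2}}.$$

This is a first-stage statistic of the type of Mantel and Haenszel (1959), stratified on the outcome. The stratification makes its noise asymptotically independent of the noise in $X_n$.

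Put $\rho(y,d)=\mathbb P(Z=1\mid Y=y,D=d)-\phi_1$ and $\rho_i=\rho(Y_{(i)},D_{(i)})$. By (2.1),

$$\rho(y,1)\ge0\ge\rho(y,0),\qquad \mathbb E\big[|\rho(Y,D)|\mathbf 1\{D=d,Y\le y\}\big]=\sigma^2\phi_{co}F^{(d)}_{co}(y).\tag{3.1}$$

Given all outcomes and treatments, the drifts of $X_n$ and $S_n$ are approximately

$$\Delta_n(i/n)=\frac1{\sigma\sqrt n}\sum_{j\le i}(\rho_j-\bar\rho),\qquad s_n=\frac{\sum_i\rho_ie_i}{\sigma(\sum_ie_i^2)^{1/2}},$$

where $\Delta_n$ is interpolated linearly. Every product $\rho_ie_i$ is nonnegative. Hence a small $s_n$ limits the variation of $\Delta_n$ wherever both treatments are common. This is the information that the IV model adds.

### 3.2. Theoretical results

**THEOREM 3.1.** *Let $T$ be one of the norms (2.2), and let $\alpha\in(0,1)$.*

*(a) If $p\ne2$, then $\tau_n$ has a uniform improvement that gains power along every regular weak-instrument sequence with $F^{(0)}_{co}\ne F^{(1)}_{co}$.*

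*(b) If $p=2$, then every uniform improvement $\psi_n$ satisfies $\mathbb E_{P_n}(\psi_n-\tau_n)\to0$ along every regular weak-instrument sequence.*

In (a), one sequence of tests serves for all $c$, all $\lambda$ and all outcome distributions. The next result shows that the gain need not be small.

**THEOREM 3.2.** *Let $\tau_n$ be the KS test. For every $\varepsilon>0$ there are a uniform improvement $\psi_n$ and a regular weak-instrument sequence such that*

$$\limsup_n\mathbb E_{P_n}\tau_n\le\alpha+\varepsilon,\qquad\liminf_n\mathbb E_{P_n}\psi_n\ge1-\varepsilon.$$

**REMARK 3.1.** The two comparisons in Lee et al. (2016) thus have different status. The IV structure does permit a test that dominates the KS test. In contrast, suppose that the BLRT, or any other test, keeps an advantage over the AD test along a regular weak-instrument sequence. Then it must either exceed the level asymptotically or lose power along some other sequence of alternatives.

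## 4. Construction of the improved test

We change $\tau_n$ by adding rejection probability inside its acceptance region and removing it outside. The following example is only motivation.

**EXAMPLE 1.** Suppose that we observe $N(\delta,I_2)$ and accept $\delta=0$ on the square $[-k,k]^2$. The signed measure with masses $1,-2,1$ at $(-h,k),(0,k),(h,k)$ has Laplace transform $2e^{k\delta_2}(\cosh h\delta_1-1)$. Adding its analogue on a vertical side gives a transform that is positive for all $\delta\neq0$.

To obtain a test, we must spread the positive mass inside the square and the negative mass outside it. Stein's argument shows that this loses power for large $\delta$. In the IV model, however, a large $\delta$ forces a large first stage, and then a small value of $S_n$ has a Gaussian tail probability. We can therefore use a finer modification when $S_n$ is larger. This succeeds if the available gain decays only exponentially in the range of $\delta$ to be covered.

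For an interval $I=[t-h,t+h]\subset(0,1)$, let $v_I$ be the symmetric tent function on $I$ with height $\sqrt{h/2}$, and let

$$u_I(x)=\int v_I'\,\mathrm dx=\frac{2x(t)-x(t-h)-x(t+h)}{\sqrt{2h}}.$$

Fix disjoint intervals $I_1,I_2$ of this form. Write $v=(v_1,v_2)$ and $u=(u_1,u_2)$ for their tents and coordinates, and put

$$x^\perp=x-u(x)\cdot v,\qquad \mathcal C^\perp=\{x\in\mathcal C:u(x)=0\}.$$

For every $\Delta\in\mathcal C$, the vector $u(B+\Delta)$ is normal with mean $u(\Delta)$ and identity covariance, and it is independent of $(B+\Delta)^\perp$. The support of $B^\perp$ is $\mathcal C^\perp$.

Let $Q\subset\mathbb R^2$ be the closed disc of radius $L\ge1$ about the origin. For $g$ supported in $Q$, write $\hat g(\delta)=\int g(y)e^{\delta\cdot y}\,\mathrm dy$.

**DEFINITION 4.1.** A Lipschitz function $g:\mathbb R^2\to[-1,1]$ supported in $Q$ is *compatible* with $x\in\mathcal C^\perp$ if $T(x+y\cdot v)<k$ on the closed support of $g_+$ and $T(x+y\cdot v)>k$ on the closed support of $g_-$.

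The point $x$ is *$M$-flexible* if, for every integer $R\ge1$, some compatible $g$ satisfies

$$\hat g(0)=0,\qquad\nabla\hat g(0)=0,\qquad \hat g(\delta)\ge e^{-MR}|\delta|^2\quad\text{for }|\delta|\le R.\tag{4.1}$$

Compatibility is an open condition on $x$, so the $M$-flexible points form a Borel set. For a regular weak-instrument sequence, define

$$\Delta=c\sigma\,(F^{(1)}_{co}-F^{(0)}_{co})\circ H^{-1}\in\mathcal C.\tag{4.2}$$

The next theorem is not restricted to $L_p$ norms.

**THEOREM 4.1.** *Let $T$ be any continuous seminorm on $\mathcal C$ with $\mathbb P(T(B)>k)=\alpha$ and $\mathbb P(T(B)=k)=0$. Suppose that, for some $L$ and $M$, the point $B^\perp$ is $M$-flexible with positive probability. Then $\tau_n$ has a uniform improvement that gains power along every regular weak-instrument sequence with $u(\Delta)\ne0$.*

**PROPOSITION 4.2.** *For the norms (2.2) with $p\ne2$, the flexibility hypothesis holds for every pair $I_1,I_2$.*

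These are proved in Appendices B and C. Flexibility has three different sources. The planar sections of the acceptance region have corners when $p=\infty$. They have limited smoothness when $p$ is finite and not an even integer. When $p=4,6,\dots$, their boundaries extend to complex points whose real parts lie in the interior.

*Proof of Theorem 3.1(a).* If $F^{(0)}_{co}\ne F^{(1)}_{co}$, then $\Delta$ is a nonzero element of $\mathcal C$, so it is not affine. Hence $u_{I_1}(\Delta)\ne0$ for some interval with rational endpoints. Apply Theorem 4.1 to all disjoint pairs of such intervals, and average the resulting tests with positive weights that sum to one. A countable mixture of uniform improvements is a uniform improvement, and it gains power wherever one of its components does. ∎

## 5. Summary

Under weak instruments, the treatment data can raise the asymptotic power of the KS test at no asymptotic cost anywhere in the model. Among the weighted $L_p$ tests, only the quadratic ones resist such an improvement along regular sequences.

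These are existence results. The improved tests are randomized, their construction uses a separation theorem, and our lower bound on the gain at a given alternative can be very small. We do not claim dominance at a fixed sample size, and we do not decide whether the BLRT itself is a uniform improvement of the KS test.

## APPENDIX A: PRELIMINARIES

Let $\xi\sim N(0,1)$ be independent of $B$. For bounded $f$ on $\mathcal C\times\mathbb R$, write

$$f^*(\Delta,s)=\mathbb Ef(B+\Delta,\xi+s).$$

Fix $I_1,I_2$ and $\kappa\in(0,1/2)$. Call a rank $i$ *local* if $[(i-1)/n,i/n]$ meets $I_1\cup I_2$. Let $E_n$ be the event that every block containing a local rank has treated fraction in $[\kappa,1-\kappa]$. It belongs to the $\sigma$-field $\mathcal F_n$ generated by the outcomes and treatments. On $E_n$, the sum $\sum e_i^2$ lies between a positive constant times $n$ and $n$.

**LEMMA A.1.** *Let $f$ be bounded and Lipschitz. Uniformly over laws of the form (2.1) with $0\le\phi_{co}\le n^{-1/3}$ and otherwise as in $\mathcal P$,*

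$$\mathbb E\Big[\mathbf 1_{E_n}\big|\mathbb E(f(X_n,S_n)\mid\mathcal F_n)-f^*(\Delta_n,s_n)\big|\Big]\to0.$$

*Proof.* By (3.1) and Markov's inequality, $\sum|\rho_i|\le n^{0.7}$ with probability tending to one uniformly. It suffices to treat an arbitrary sequence of conditional laws for which this bound and $E_n$ hold.

The variables $\zeta_i=Z_{(i)}-\phi_1-\rho_i$ are then independent, centered and bounded, and $\sum|\operatorname{Var}\zeta_i-\sigma^2|\le n^{0.7}$. By the invariance principle for triangular arrays, their interpolated partial sums divided by $\sigma\sqrt n$ form a process $W_n$ that converges to Brownian motion. Also $\xi_n=\sum\zeta_ie_i/(\sigma(\sum e_i^2)^{1/2})$ has variance tending to one.

The $e_i$ sum to zero on each block, so their partial sums are $O(\sqrt n)$. Hence $\operatorname{Cov}(W_n(t),\xi_n)=O(n^{-0.3})$. Lindeberg's theorem now gives $(W_n(t)-tW_n(1),\xi_n)\Rightarrow(B,\xi)$.

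Finally, $\sigma/\hat\sigma=1+O_P(n^{-0.3})$, while $\|\Delta_n\|+s_n=O(n^{0.2})$. Therefore $(X_n-\Delta_n,S_n-s_n)\Rightarrow(B,\xi)$. Weak convergence implies uniform convergence of expectations over the translates of $f$, since these share a bound and a Lipschitz constant. ∎

**LEMMA A.2.** *(a) There is an integer $K=K(I_1,I_2,\kappa)$ such that $|u(\Delta_n)|\le Ks_n$ on $E_n$.*

*(b) Under $\mathcal P_0$, we have $\mathbb E\|\Delta_n\|^2\le C\phi_{co}$, where $C$ depends only on $\phi_*$.*

*(c) Along a regular weak-instrument sequence, $\|\Delta_n-\Delta\|\to0$ and $n^{-1/2}\sum|\rho_i|\to2\sigma^2c$ in probability, with $\Delta$ as in (4.2). For all small $\kappa$, the event $E_n$ has probability tending to one under both $P_n$ and $P_\infty$.*

*Proof.* (a) Since $\int v_j'=0$, we have $|u_j(\Delta_n)|\le\|v_j'\|_\infty\sum_{i\text{ local}}|\rho_i|/(\sigma\sqrt n)$. Every $\rho_ie_i$ is nonnegative, and $\rho_ie_i\ge\kappa|\rho_i|$ for local $i$. Thus $s_n\ge\kappa\sum_{i\text{ local}}|\rho_i|/(\sigma\sqrt n)$.

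(b) Given the outcomes, the $\rho_i$ are independent and centered. Apply Doob's inequality and $\mathbb E\rho^2\le\mathbb E|\rho|=2\sigma^2\phi_{co}$.

(c) By (3.1), the sum $n^{-1/2}\sum|\rho_i|\mathbf 1\{D_{(i)}=d,Y_{(i)}\le y\}$ has mean $\sigma^2cF^{(d)}_{co}(y)$ and variance at most $\mathbb E|\rho|\to0$. It is monotone in $y$, so it converges uniformly in probability. Moreover $\max_i|H(Y_{(i)})-i/n|\to0$ in probability, and $F^{(d)}_{co}\circ H^{-1}$ is continuous by absolute continuity. This proves the first two claims.

Under $P_\infty$, the claim about $E_n$ follows from Definition 2.1(b), Hoeffding's inequality given the outcomes, and a union bound over the blocks. Contiguity transfers it to $P_n$. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

### B.1. The Gaussian problem

**LEMMA B.1.** *Let $\mathcal G\subset\mathcal C^\perp$ be a compact set of $M$-flexible points, and let $K$ be a positive integer. There is $c_0>0$, depending only on $M,K,L$, with the following property. For each integer $J\ge1$ there are $r_J>0$ and a Lipschitz function $f_J$ such that*

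$$0\le\mathbf 1\{T(x)>k\}+f_J(x,S)\le1,\qquad f_J^*(0,s)=0\quad\text{for all }x,S,s.\tag{B.1}$$

*Moreover, put $\chi_J(x)=(1-\operatorname{dist}(x^\perp,\mathcal G)/r_J)_+$. For any $\Delta\in\mathcal C$ such that $\delta=u(\Delta)$ satisfies $|\delta|\le Ks$,*

$$f_J^*(\Delta,s)\ge\begin{cases}c_0|\delta|^2e^{-|\delta|^2/2-2MKs}\,\mathbb E\chi_J(B+\Delta),&s\le J,\\-e^{-J^2/8},&s>J.\end{cases}\tag{B.2}$$

*Proof.* Put $R_j=2K(j+j_0)$ for $j\ge0$, where the integer $j_0\ge1$ is chosen below. For a function $g$ satisfying (4.1), define

$$\omega_g(x)=\Big(\min\Big\{\min_{y\in\operatorname{supp}g_+}\big(k-T(x+y\cdot v)\big),\ \min_{y\in\operatorname{supp}g_-}\big(T(x+y\cdot v)-k\big)\Big\}\Big)_+.$$

This is Lipschitz in $x$, and is positive exactly when $g$ is compatible with $x$.

Fix $j$. By compactness there are finitely many $g$ satisfying (4.1) with $R=R_j$, and a number $\eta_j>0$, such that $\sum_g\omega_g\ge2\eta_j$ on $\mathcal G$. Set

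$$g_j(x,y)=\frac{\sum_g\omega_g(x)g(y)}{\max\{\sum_g\omega_g(x),\eta_j\}}.$$

Choose $r_J$ so that $\sum_g\omega_g\ge\eta_j$ within distance $r_J$ of $\mathcal G$, for every $j\le J$. There $g_j(x,\cdot)$ is a convex combination of compatible functions, so it is compatible with $x$ and satisfies (4.1) with $R=R_j$.

With $m_j(S)=(1-|S-j|)_+$, define

$$f_J(x,S)=\chi_J(x)\,e^{(|u(x)|^2-L^2)/2}\sum_{j=0}^Jm_j(S)\,g_j(x^\perp,u(x)).$$

This function is Lipschitz and bounded by one in absolute value. It is positive only where $T<k$ and negative only where $T>k$. Given $(B+\Delta)^\perp=x$, the expectation of $f_J(B+\Delta,\xi+s)$ is

$$\frac{\chi_J(x)}{2\pi}\,e^{-(L^2+|\delta|^2)/2}\sum_{j=0}^J\mathbb Em_j(\xi+s)\,\hat g_j(x,\delta).\tag{B.3}$$

It vanishes at $\delta=0$, which proves (B.1).

Let $|\delta|\le Ks$ and $\chi_J(x)>0$. A term of the sum can be negative only if $R_j<Ks$, that is, if $j<s/2-j_0$. Such terms exist only when $s>2j_0$, and their total weight is at most $\mathbb P(\xi+s\le s/2)\le e^{-s^2/8}$. Since $|e^{(|y|^2-L^2)/2}g_j(x,y)|\le1$, this proves the second line of (B.2).

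By the first two conditions in (4.1), $|\hat g_j(x,\delta)|\le C_L|\delta|^2e^{L|\delta|}$. The negative terms of the sum therefore total at most $C_L|\delta|^2e^{LKs-s^2/8}$ in absolute value.

If $s\le J$, the term $j=\lceil s\rceil$ is present. It is at least $c_1|\delta|^2e^{-2MK(s+1+j_0)}$, where $c_1=e^{-2}/\sqrt{2\pi}$. For $s>2j_0$ this is at least $c_1|\delta|^2e^{-4MKs}$. Choose $j_0$ so large that

$$C_Le^{LKs-s^2/8}\le\tfrac12c_1e^{-4MKs}\quad\text{for all }s>2j_0.$$

The sum in (B.3) is then at least $\frac12c_1|\delta|^2e^{-2MK(s+1+j_0)}$, which proves the first line of (B.2). ∎

### B.2. Transfer to the IV model

Let $\breve\phi_{co}$ be the difference between the treated fractions of the two arms. Define

$$\psi_n=\tau_n+\big(1-n^{1/3}|\breve\phi_{co}|\big)_+\,\mathbf 1_{E_n}\,f_{J_n}(X_n,S_n).\tag{B.4}$$

**LEMMA B.2.** *Let $K$ be as in Lemma A.2(a). Suppose that Lipschitz functions $f_J$ satisfy (B.1), and that $f_J^*(\Delta,s)\ge-\varepsilon_J$ whenever $|u(\Delta)|\le Ks$, where $\varepsilon_J\to0$. If $J_n\to\infty$ slowly enough, then (B.4) is a uniform improvement, and uniformly over $\mathcal P$,*

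$$\mathbb E(\psi_n-\tau_n)=(1-n^{1/3}\phi_{co})_+\,\mathbb E\big[\mathbf 1_{E_n}f^*_{J_n}(\Delta_n,s_n)\big]+o(1).\tag{B.5}$$

*Proof.* By (B.1), $\psi_n$ takes values in $[0,1]$. Choose $J_n$ to grow so slowly that Lemma A.1 holds for the sequence $f_{J_n}$, and that the Lipschitz constant of $f_{J_n}$ is $O(n^{1/7})$. Since $\breve\phi_{co}-\phi_{co}=O_P(n^{-1/2})$ uniformly, we obtain (B.5).

By Lemma A.2(a), the right side of (B.5) is at least $-\varepsilon_{J_n}-o(1)$. Under $\mathcal P_0$ with $\phi_{co}\le n^{-1/3}$, Lemma A.2(b) and $f_J^*(0,s)=0$ bound the expectation in (B.5) by $O(n^{1/7-1/6})$ in absolute value. Hence the asymptotic size is $\alpha$. ∎

### B.3. Completing the proof

By inner regularity there is a compact set $\mathcal G$ of $M$-flexible points with $\mathbb P(B^\perp\in\mathcal G)>0$. For each $\kappa=1/3,1/4,\dots$, Lemmas B.1 and B.2 give a uniform improvement. We choose $J_n$ so that Lemma A.1 also holds for $\chi_{J_n}$, and we mix these tests over $\kappa$ with positive weights.

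Take a regular weak-instrument sequence with $u(\Delta)\ne0$, and a $\kappa$ for which $P_n(E_n)\to1$. It suffices to show that this component gains power. By Lemma A.2(c), $u(\Delta_n)\to u(\Delta)$ in probability, and $s_n$ is below a constant with probability tending to one. So (B.2), (B.5) and Lemma A.1 give, for some $c_2>0$,

$$\mathbb E_{P_n}(\psi_n-\tau_n)\ge c_2\,\mathbb E_{P_n}\chi_{J_n}(X_n)-o(1).$$

Under $P_\infty$ we have $\Delta_n=0$, and Lemma A.1 gives

$$\liminf_n\mathbb E_{P_\infty}\chi_{J_n}(X_n)\ge\mathbb P(B^\perp\in\mathcal G)>0.$$

By mutual contiguity, $\mathbb E_{P_n}\chi_{J_n}(X_n)$ cannot tend to zero along any subsequence. ∎

## APPENDIX C: PROOF OF PROPOSITION 4.2

For $x\in\mathcal C^\perp$, consider the section $A=\{y\in\mathbb R^2:T(x+y\cdot v)\le k\}$. In Sections C.1 and C.2 we assume that $A$ lies in the interior of $Q$ and that $T(x+y\cdot v)<k$ for some $y$. Then $A$ is a convex body whose interior is $\{y:T(x+y\cdot v)<k\}$.

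### C.1. Duality

For $r\in[0,R]$ and a unit vector $e\in\mathbb R^2$, put

$$\Psi_{r,e}(y)=\frac{\exp(r\,e\cdot y)-1-r\,e\cdot y}{r^2},\qquad \Psi_{0,e}(y)=\tfrac12(e\cdot y)^2.$$

Let $\Theta$ be the compact set of pairs $(r,e)$. Let $\mathcal B_R$ be the class of convex functions $G=\ell+\int\Psi_{r,e}\,\mathrm d\pi$, where $\ell$ is affine and $\pi$ is a probability measure on $\Theta$. Define

$$V(G)=\int_AG_++\int_{Q\setminus A}G_-.$$

An affine function with $V(\ell)=0$ vanishes on $\partial A$, and so is zero.

**LEMMA C.1.** *If $V(G)>m$ for all $G\in\mathcal B_R$, then some compatible $g$ has $\hat g(0)=0$, $\nabla\hat g(0)=0$ and $\hat g(\delta)\ge m|\delta|^2$ for $|\delta|\le R$.*

*Proof.* The compatible functions form a convex set. Let $\mathcal U\subset\mathbb R^3\times C(\Theta)$ consist of the pairs $((\hat g(0),\nabla\hat g(0)),h)$ with $g$ compatible and $h(r,e)\le\int g\Psi_{r,e}$ on $\Theta$. We must show that $(0,m)\in\mathcal U$.

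The set $\mathcal U$ is convex. Its first coordinates fill a set with nonempty interior, as one sees from bumps at three noncollinear interior points of $A$. The integrals $\int g\Psi_{r,e}$ are uniformly bounded. Hence $\mathcal U$ has nonempty interior.

If $(0,m)\notin\mathcal U$, the Hahn–Banach theorem gives an affine $\ell$ and a signed measure $\pi$, not both zero, with

$$\int\ell g+\int h\,\mathrm d\pi\le m\,\pi(\Theta)\quad\text{on }\mathcal U.$$

Since $h$ may be decreased freely, $\pi\ge0$. For any continuous $G$, the supremum of $\int Gg$ over compatible $g$ equals $V(G)$. If $\pi=0$, it follows that $V(\ell)=0$ and $\ell=0$, which is impossible. After normalizing $\pi$ we obtain $G\in\mathcal B_R$ with $V(G)\le m$, a contradiction. ∎

### C.2. Three sources of flexibility

**LEMMA C.2.** *The point $x$ is $M$-flexible for some $M$ in each of the following cases.*

*(i) $A$ has a corner, that is, a boundary point with more than one supporting line.*

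*(ii) Near a point $(a_*,b_*)\in\partial A$, the boundary is a level set of $\Gamma_1(a)+\Gamma_2(b)$, where $\Gamma_1$ is Lipschitz, $\Gamma_2$ is $C^\infty$ and $\Gamma_2'(b_*)\ne0$. The line $a=a_*$ meets the interior of $A$. For some $q\ge1$, some integer $m\ge q+1$, some $c>0$ and all small $h>0$, there is an $m$th difference of $\Gamma_1$, with step $h$ and nodes within $(m+1)h$ of $a_*$, whose absolute value is at least $ch^q$.*

*(iii) A function $\beta$ is holomorphic near a closed disc $|a|\le2r$. The point $(a,\beta(a))$ lies in $\partial A$ for real $a$ in the disc, and $\operatorname{Re}(a_1,\beta(a_1))$ lies in the interior of $A$ for some $a_1$ with $|a_1|<2r$ and $\operatorname{Im}a_1>0$.*

*For rectangles with axis-parallel sides, $M$ depends only on $L$ and on positive lower bounds for the side lengths and the distance to $\partial Q$.*

*Proof.* Let $R\ge1$. Constants $c,C$ may change from line to line and depend on $A$, but not on $R$ or $G$. By Lemma C.1, it suffices to show that $V(G)\ge e^{-CR}$ for every $G\in\mathcal B_R$ with $V(G)\le1$.

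The function $G-\ell$ is entire on $\mathbb C^2$ and is bounded by $|y|^2e^{R|y|}$. Hence $V(\ell)\le e^{CR}$. On affine functions, $V$ is continuous, positively homogeneous and positive away from zero, so the coefficients of $\ell$ are at most $e^{CR}$. By Cauchy's estimates, $G$ and its derivatives up to any fixed order are bounded by $e^{CR}$ on any fixed bounded subset of $\mathbb C^2$.

Put $\epsilon=\max_{\partial A}|G|$. On a disc of radius $\epsilon e^{-CR}$ about a maximizing point, $G$ has constant sign and $|G|\ge\epsilon/2$. Both $A$ and $Q\setminus A$ occupy at least a fixed fraction of this disc. Therefore

$$V(G)\ge\epsilon^3e^{-CR}.\tag{C.1}$$

By convexity, $G\le\epsilon$ on $A$. Its Laplacian is $\int\exp(r\,e\cdot y)\,\mathrm d\pi\ge e^{-LR}$ on $Q$. If $A$ contains the disc of radius $r_0$ about $y_0$, the maximum principle applied to $G(y)-e^{-LR}|y-y_0|^2/4$ gives

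$$G(y_0)\le\epsilon-\tfrac14r_0^2e^{-LR}.\tag{C.2}$$

In each case we find an interior point $y_0$ and $\theta\in(0,1]$, independent of $R$ and $G$, such that

$$G(y_0)\ge-e^{CR}\epsilon^\theta.\tag{C.3}$$

Then (C.2) forces $\epsilon\ge e^{-CR}$, and (C.1) completes the proof.

*Case (i).* For small $h$ there are two boundary points at distance $h$ from the corner $y_*$, in directions that are linearly independent uniformly in $h$. Taylor's formula gives $|\nabla G(y_*)|\le C\epsilon/h+e^{CR}h$. Optimizing over $h$ gives $|\nabla G(y_*)|\le e^{CR}\epsilon^{1/2}$. Convexity now yields (C.3) at any fixed interior point. All constants are uniform over the compact families of rectangles described in the statement.

*Case (ii).* Put $\tilde G(a,s)=e^{-CR}G(a,\Gamma_2^{-1}(s))$. Choose $C$ so that its derivatives up to order $m$ are bounded by one on a fixed neighbourhood of $(a_*,s_*)$, where $s_*=\Gamma_2(b_*)$. In these coordinates the boundary is the graph of $\beta_0=\text{const}-\Gamma_1$, and $|\tilde G(a,\beta_0(a))|\le\epsilon$.

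Let $\gamma=|\partial_s\tilde G(a_*,s_*)|\le1$. We claim that $\gamma^{2mq+1}\le C\epsilon$. On a square of half-side $c_1\gamma$ about $(a_*,s_*)$ we have $|\partial_s\tilde G|\ge\gamma/2$. For $|a-a_*|\le c_2\gamma$ we have $|\beta_0(a)-s_*|\le c_1\gamma/2$. The claim is immediate if $\epsilon\ge c_1\gamma^2/4$.

Otherwise, for each such $a$, the function $\tilde G(a,\cdot)$ has a unique zero $\beta_1(a)$ in the square, and $|\beta_1-\beta_0|\le2\epsilon/\gamma$. Implicit differentiation gives $|\beta_1^{(m)}|\le C\gamma^{-2m}$. Taking the $m$th difference in the hypothesis,

$$ch^q\le2^{m+1}\epsilon/\gamma+Ch^m\gamma^{-2m}.$$

Set $h=c_3\gamma^{2m}$ with $c_3$ small. Since $m\ge q+1$, the last term is at most $ch^q/2$, and the claim follows.

Thus $|\partial_bG(a_*,b_*)|\le e^{CR}\epsilon^{1/(2mq+1)}$. Convexity gives (C.3) at an interior point on the line $a=a_*$.

*Case (iii).* The holomorphic function $a\mapsto G(a,\beta(a))$ is bounded by $e^{CR}$ on the upper half-disc and by $\epsilon$ on its diameter. The two-constant theorem (Ransford, 1995, Section 4.3) gives

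$$|G(a_1,\beta(a_1))|\le\epsilon^\theta e^{CR(1-\theta)},$$

where $\theta>0$ is the harmonic measure of the diameter at $a_1$. For $y\in\mathbb C^2$ we have $\operatorname{Re}\Psi_{r,e}(y)\le\Psi_{r,e}(\operatorname{Re}y)$, and hence $\operatorname{Re}G(y)\le G(\operatorname{Re}y)$. This proves (C.3) at $y_0=\operatorname{Re}(a_1,\beta(a_1))$. ∎

### C.3. Sections of the $L_p$ ball

If $T(x)<k$, the section lies in the bounded set $\{y:T(y\cdot v)\le2k\}$. Choose $L$ so that this set is in the interior of $Q$. It suffices to find a set of $x$, of positive probability under $B^\perp$, on which Lemma C.2 applies. Some integer $M$ then works with positive probability.

*The case $p=\infty$.* Since $I_1$ and $I_2$ are disjoint, the section is a nondegenerate rectangle whenever $\|x\|<k$. Case (i) applies.

For $p<\infty$ the section is a sublevel set of $\Gamma_1(a)+\Gamma_2(b)$, where

$$\Gamma_j(a)=\int_{I_j}|x+av_j|^p\,w.$$

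*The case $p=4,6,\dots$.* The $\Gamma_j$ are polynomials whose coefficients are continuous in $x$. At $x=0$ the boundary is $A_1a^p+A_2b^p=k^p$ with $A_1,A_2>0$, and its upper branch is $\beta(a)=((k^p-A_1a^p)/A_2)^{1/p}$. By the implicit function theorem, for some $r>0$ and all small $\|x\|$, the upper branch is holomorphic on $|a|<3r$ and depends continuously on $x$.

Take $a_1=re^{2\pi i/p}$. At $x=0$ we have $\beta(a_1)=\beta(r)$, so

$$\operatorname{Re}(a_1,\beta(a_1))=(r\cos(2\pi/p),\beta(r)).$$

This point is interior because $|\cos(2\pi/p)|<1$. It remains interior for small $\|x\|$, and case (iii) applies.

*The case of finite $p$ that is not an even integer.* Let $x$ be positive on $I_1\cup I_2$, Hölder continuous of order $1/3$, and small in supremum norm. Such paths have positive probability.

Put $a_*=-\min x/v_1$, where the minimum is over the interior of $I_1$. It is attained at an interior point $t_*$. Since $|a_*|\le\|x\|/\|v_1\|$, the point $(a_*,0)$ is interior to $A$. Let $(a_*,b_*)$ be the boundary point with $b_*>0$. For $b$ near $b_*$, the function $x+bv_2$ is positive on $I_2$. Hence $\Gamma_2$ is smooth there and has positive derivative.

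The function $x+a_*v_1$ is nonnegative on $I_1$ and vanishes at $t_*$. By Hölder continuity, for small $h$,

$$0\le x+a_*v_1\le\tfrac12hv_1\quad\text{on }|t-t_*|\le ch^3.\tag{C.4}$$

Take $q=p+3$ and an integer $m\ge p+4$.

Suppose that $p$ is not an integer. For $a\in[a_*+h,a_*+(m+1)h]$, (C.4) gives

$$|\Gamma_1^{(m)}(a)|=|p(p-1)\cdots(p-m+1)|\int_{I_1}(x+av_1)^{p-m}v_1^m\,w\ge ch^{p-m+3}.$$

By the mean value theorem, the $m$th difference on this interval is at least $ch^q$ in absolute value.

Suppose that $p$ is odd. Then $\Gamma_1(a)$ is a polynomial of degree $p$ plus $2\int_{I_1}(x+av_1)_-^p\,w$. The second term vanishes for $a\ge a_*$, and by (C.4) it is at least $ch^q$ at $a_*-h$. So the $m$th difference with nodes $a_*-h,a_*,\dots,a_*+(m-1)h$ is at least $ch^q$ in absolute value.

In both situations case (ii) applies. ∎

## APPENDIX D: PROOF OF THEOREM 3.2

We add a rejection rule in a third direction, and pay for it out of the gain in Lemma B.1. It suffices to obtain the conclusion with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

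*Step 1: fixed ingredients.* Let $T=\|\cdot\|$. Fix $I_1,I_2$, take $\kappa=1/4$, and let $K$ be as in Lemma A.2(a). Choose $L_0$ so that $T(x)\le k$ implies $|u(x)|\le L_0$, and put $L=L_0+1$.

Choose $\eta>0$ and a Lipschitz function $a:\mathcal C\to[0,1]$ that vanishes on $\{T>k-\eta\}$ and has $\mathbb Ea(B)>1-\alpha-\varepsilon$. By Lemma C.2, all $x\in\mathcal C^\perp$ with $\min_yT(x+y\cdot v)\le k-\eta/2$ are $M$-flexible for a single $M$. This fixes the constant $c_0$ of Lemma B.1.

Choose a nonincreasing Lipschitz function $m_*:\mathbb R\to[0,1]$ that vanishes for large arguments and has $\mathbb Em_*(\xi+1)>1-\varepsilon$. Then $\mathbb Em_*(\xi+s)\le Ce^{-s^2/4}$ for $s\ge0$.

Let $\varpi$ be an even probability density supported in $\{2L_0+1\le|y|\le2L_0+2\}$, and set

$$\bar a(x)=\int a(x-y\cdot v)\,e^{u(x)\cdot y-|y|^2/2}\,\varpi(y)\,\mathrm dy.$$

This function is bounded and Lipschitz, and it vanishes when $|u(x)|\le L_0$. Write $\mathbb E_\delta$ for expectation when $x^\perp$ is fixed and $u(x)$ is normal with mean $\delta$ and identity covariance. A change of variables gives $\mathbb E_\delta\bar a=\hat\varpi(\delta)\,\mathbb E_\delta a$. Since $\varpi$ is even and $\mathbb E_\delta a\le e^{L_0|\delta|-|\delta|^2/2}$,

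$$0\le\mathbb E_\delta(\bar a-a)\le C|\delta|^2e^{C|\delta|-|\delta|^2/2}.\tag{D.1}$$

*Step 2: the third direction.* For $t\ge1$, let $b_2:\mathbb R\to[0,1]$ be even and Lipschitz, equal to one on $[-3t,3t]$ and zero outside $[-4t,4t]$. Put

$$b_1(y)=b_2(y)\min\{1,(|y|-t)_+\},\qquad\varepsilon_t=\mathbb Eb_1(\xi)/\mathbb Eb_2(\xi).$$

Both $\min\{1,(|y|-t)_+\}$ and $\cosh(dy)$ are nondecreasing in $|y|$. Chebyshev's association inequality therefore gives

$$\mathbb Eb_1(\xi+d)\ge\varepsilon_t\,\mathbb Eb_2(\xi+d)\quad\text{for all }d\in\mathbb R.\tag{D.2}$$

As $t\to\infty$, we have $\varepsilon_t\to0$ and $\mathbb Eb_1(\xi+2t)\to1$. We fix $t$ large, depending only on the quantities in Step 1.

Take a short interval $I_3$ disjoint from $I_1\cup I_2$, with tent $v_3$ and coordinate $u_3$. Write $x'=x-u_3(x)v_3$. For $I_3$ short enough, $4t\|v_3\|<\eta/2$ and $\mathbb Ea(B')>1-\alpha-\varepsilon$. Choose a compact set

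$$\mathcal G'\subset\{x\in\mathcal C^\perp:u_3(x)=0,\ \min_yT(x+y\cdot v)\le k-\eta\}$$

with $\mathbb E[a(B')\mathbf 1\{B'^\perp\in\mathcal G'\}]>1-\alpha-\varepsilon$. Apply Lemma B.1 to $\mathcal G=\mathcal G'+[-4t,4t]v_3$. Put $\chi'_J(x)=(1-\operatorname{dist}(x'^\perp,\mathcal G')/r_J)_+$, so that $b_2(u_3(x))\chi_J'(x)\le\chi_J(x)$. Define

$$h_J(x,S)=m_*(S)\,\chi'_J(x)\big\{b_1(u_3(x))\,a(x')-\varepsilon_tb_2(u_3(x))\,\bar a(x')\big\}.$$

For large $t$ we have $|h_J|\le1$. The function $h_J$ is positive only where $T<k$ and negative only where $T>k$.

The three components $u$, $u_3$ and $x'^\perp$ of $B+\Delta$ are independent. Hence $h_J^*(0,s)=0$. Moreover, (D.1) and (D.2) give, for $\delta=u(\Delta)$ with $|\delta|\le Ks$,

$$h_J^*(\Delta,s)\ge-C\varepsilon_t|\delta|^2e^{CKs-s^2/4-|\delta|^2/2}\,\mathbb E\chi_J(B+\Delta).$$

Here $C$ depends only on Step 1. For $t$ large enough and $s\le J$, this loss is at most $\varepsilon$ times the gain in (B.2). For $s>J$ we have $|h_J^*|\le Ce^{-J^2/4}$. Therefore the functions $(1-\varepsilon)h_J+\varepsilon f_J$ satisfy the hypotheses of Lemma B.2, and they yield a uniform improvement.

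*Step 3: the alternative.* Let $\phi_1=\lambda=1/2$, and let $F_{at}$ and $F_{nt}$ be uniform on $[0,1]$. Let $F^{(1)}_{co}$ and $F^{(0)}_{co}$ be uniform on the left and right halves of $I_3$, and take $c=4t\|v_3\|$. This sequence is regular, it has $\Delta=2tv_3$, and $P_n(E_n)\to1$.

Since $\sum e_i^2/n\to1/4$, Lemma A.2(c) gives $s_n\le2c+o_P(1)$. If $I_3$ was chosen short enough, then $s_n\le1$ with probability tending to one, and the limiting power of $\tau_n$ is within $\varepsilon$ of $\alpha$.

We have $u(\Delta)=0$, $u_3(\Delta)=2t$ and $(B+\Delta)'=B'$. For $0\le s\le1$ it follows that $f_J^*(\Delta,s)\ge0$ and, for large $t$,

$$h_J^*(\Delta,s)\ge(1-\varepsilon)^2(1-\alpha-\varepsilon)-\varepsilon.$$

Let $J_n$ grow so slowly that $\Delta_n$ may be replaced by $\Delta$ in (B.5) along this sequence. Then $\liminf_n\mathbb E_{P_n}\psi_n\ge1-6\varepsilon$. ∎

## APPENDIX E: PROOFS OF THEOREM 3.1(b) AND PROPOSITION 2.1

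**LEMMA E.1.** *Let $\psi_n$ be a uniform improvement. Let $Q_n\in\mathcal P_0$ share one law of $(Y,Z)$, and suppose that*

$$Q_n(D=1\mid Y,Z=1)-Q_n(D=1\mid Y,Z=0)\ge b_n.$$

*Then $\psi_n-\tau_n\to0$ in probability under $Q_n$ if either (i) $p=2$ and $b_n=n^{-1/2}$, or (ii) $\sqrt n\,b_n\to\infty$.*

*Proof.* Pass to any subsequence along which $(\psi_n-\tau_n,X_n,T(X_n))$ converges in law under $Q_n$, to $(U,B,T(B))$ say. We must show that $U=0$ almost surely. The range of a test and the level condition give

$$|U|\le1,\qquad U\,(T(B)-k)\le0,\qquad\mathbb EU\le0.\tag{E.1}$$

Let $H$ be the distribution function of $Y$. For a finite signed measure $\mu$ on $[0,1]$, put $h(y)=\int(\mathbf 1\{H(y)\le t\}-t)\,\mu(\mathrm dt)$. Tilt $Q_n$ by the density

$$1+\frac{(Z-\phi_1)h(Y)}{\sigma\sqrt n}.$$

This preserves $\phi_1$. After tilting, the difference between the arms in the first line of (2.1), and the reversed difference in the second, both have $H$-density at least $b_n-\|h\|_\infty/(\sigma\sqrt n)$. So the tilted law belongs to $\mathcal P$ if the total variation of $\mu$ is less than $\sigma\sqrt n\,b_n$. It is an alternative unless $h=0$ almost surely, which happens only if $\int B\,\mathrm d\mu=0$ almost surely.

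The process $\sum_i(Z_i-\phi_1)(\mathbf 1\{H(Y_i)\le t\}-t)/(\sigma\sqrt n)$ is uniformly within $o_P(1)$ of $X_n$. The log likelihood ratio of the tilted sample is therefore

$$\int X_n\,\mathrm d\mu-\tfrac12\operatorname{Var}\Big(\int B\,\mathrm d\mu\Big)+o_P(1).$$

Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and the power condition give

$$\mathbb E\Big[U\exp\Big(\int B\,\mathrm d\mu\Big)\Big]\ge0.\tag{E.2}$$

By continuity this includes $\mu=0$, so $\mathbb EU=0$. Inequality (E.2) holds for all small $\mu$ in case (i), and for all $\mu$ in case (ii).

*Case (i).* For each $t$, the function $\theta\mapsto\mathbb E[Ue^{\theta B(t)}]$ has a local minimum at zero. Hence $\mathbb E[UB(t)^2]\ge0$. Integrating against $w$ and using $\mathbb EU=0$ gives $\mathbb E[U(T(B)^2-k^2)]\ge0$. By (E.1) the integrand is nonpositive. Since $T(B)\ne k$ almost surely, $U=0$.

*Case (ii).* The set $\{T\le k\}$ is closed and convex in the separable space $\mathcal C$. Its complement is therefore a countable union of half-spaces $\{x:\int x\,\mathrm d\mu>b\}$. On each of them $U\le0$. Applying (E.2) to $\theta\mu$ with $\theta>0$ gives

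$$0\le1+\mathbb E\Big[Ue^{\theta(\int B\,\mathrm d\mu-b)}\,\mathbf 1\Big\{\int B\,\mathrm d\mu>b\Big\}\Big].$$

Letting $\theta\to\infty$ shows that $U=0$ on the half-space. Thus $U\ge0$ almost surely, and $\mathbb EU=0$ gives $U=0$. ∎

*Proof of Theorem 3.1(b).* Given a regular weak-instrument sequence $(P_n)$, let $(Q_n)$ have the same $\phi_1,\lambda,F_{at},F_{nt}$, with $c=1$ and $F^{(0)}_{co}=F^{(1)}_{co}=H$. This is a regular sequence of null laws with the same $P_\infty$, and it satisfies Lemma E.1(i). Hence $\psi_n-\tau_n\to0$ in probability under $Q_n$. By contiguity the same holds under $P_\infty$, and then under $P_n$. ∎

*Proof of Proposition 2.1.* For (b), apply Lemma E.1(ii) with $Q_n=P$ and use contiguity.

For (a), apply Lemma E.1(ii) to the law under which $D=Z$ and $Y\sim H$ is independent of $Z$. This law has the same $(Y,Z)$ marginal as $P_\infty$. Since neither test uses $D$, we get $\psi_n-\tau_n\to0$ in probability under $P_\infty$, and hence under $P_n$. ∎
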